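# Tight High-Probability Generalization Bounds under Generalized Smoothness Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed noise and generalized smoothness are usually imposed as separate assumptions, and the second is often regarded as costing nothing in the rate. We show that they are linked, and we determine what can be learned from smoothness alone. Suppose each loss is nonnegative with curvature at most $L_0+L_1\|\nabla f\|^\rho$, and assume nothing about the noise. For $\rho<1$, gradients then have a bounded moment of order $2-\rho$ on the initial sublevel set. For $1/2<\rho<1$, we prove that $\Theta(\varepsilon^{-\frac{2-\rho}{1-\rho}}\log\frac1\delta)$ samples are necessary and sufficient to find an $\varepsilon$-stationary point of a nonconvex population risk with probability $1-\delta$. The constants are free of the dimension, and the lower bound covers all learners. For $\rho\le1/2$, the same exponent is optimal in every fixed dimension. Under $(L_0,L_1)$-smoothness, where $\rho=1$, the best accuracy from $n$ samples with initial losses at most $\Delta$ is only $(1+o(1))L_1\Delta/\log n$. For $\rho>1$, no sample size suffices. These results also determine how many clients federated learning needs to generalize to unseen clients when heterogeneity is unrestricted.

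## 1 Introduction

Two relaxations dominate the recent theory of gradient clipping. One replaces finite variance by a bounded $p$-th moment [2, 3]. The other lets the curvature grow with the gradient norm, as in $(L_0,L_1)$-smoothness [4]. An et al. [1] observed both phenomena in the same language models and proposed to analyze them together, in centralized learning (CL) and in federated learning (FL).

Once a noise bound is assumed, generalized smoothness typically leaves the exponent of the rate unchanged [5, 6]. However, a noise bound concerns the unknown distribution at every parameter value, and no finite sample can verify it. Smoothness and nonnegativity are properties of the loss itself.

The distinction matters most in FL. There the counterpart of a noise bound is a bound on the differences between clients. An et al. [1] state a polynomial generalization rate for unseen clients without such a bound, assuming that each client is $(L_0,L_1)$-smooth. This leads to three questions.

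**Q1:** Does generalized smoothness itself control the tails of the gradient?

**Q2:** What is the best high-probability generalization rate when no noise bound is assumed?

**Q3:** How many clients does FL need to generalize to unseen clients when heterogeneity is unrestricted?

### 1.1 Contributions

- We show that the smoothness exponent $\rho\le1$ forces a gradient moment of order $2-\rho$, and no higher order (Lemma 1).

- For $1/2<\rho<1$, we determine the sample complexity up to constants that depend only on $\rho$ (Theorem 1 and Corollary 1). A single-pass method attains it in every dimension, while the lower bound is convex and one-dimensional. In this range, nonconvexity and dimension therefore have no statistical cost.

- Under $(L_0,L_1)$-smoothness, the sample complexity is $e^{L_1\Delta/\varepsilon}$ up to polynomial factors. For a general curvature bound $\ell(\|\nabla f\|)$, learning is possible exactly when $\int_0^\infty du/\ell(u)=\infty$ (Theorem 3). Softly clipping the loss restores a polynomial rate at $\rho=1$, for a slightly reweighted population (Theorem 4).

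- We obtain the same rates for the number of clients in FL (Theorem 5 and Section 5.3). They rule out a uniform polynomial bound of the kind stated in [1].

One case remains open here. For $\rho<1/2$, our bounds match up to logarithms in fixed dimension, but not when the dimension grows.

## 2 Related Work

### 2.1 Existing analysis under generalized smoothness

Zhang et al. [4] introduced $(L_0,L_1)$-smoothness. Chen et al. [5] and Li et al. [6] allowed other growth laws and recovered the classical stochastic rates under variance assumptions. The integral $\int du/\ell(u)$ appears in Tyurin's analysis of deterministic gradient descent [7].

For nonnegative losses with standard smoothness, the loss bounds the squared gradient [8]. This lets SGD dispense with a variance assumption [9]. We use the generalized form of that inequality from [6].

Liang and Luo [10] show that finite sums of $(L_0,L_1)$-smooth functions admit no dimension-free oracle bound in general. Nonnegativity removes that obstacle to optimization, as Lemma 1 shows. The obstacle we identify is statistical.

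### 2.2 Optimization properties under heavy-tailed noise

With a uniform $p$-th moment bound, clipped SGD needs about $\varepsilon^{-\frac{3p-2}{p-1}}$ gradients [2, 3]. Variance reduction improves this under moment or Lipschitz bounds on gradient differences [11, 12]. These works assume their bounds at every point. Ours are derived, and they hold only on a sublevel set.

Our estimator combines the gradient differences of SPIDER [13], the binary-tree schedule of [14, 15], and the median of means [16]. The new ingredient is Lemma 2, which determines how the batch size should depend on distance.

### 2.3 Generalization for nonconvex problems

Population gradient bounds have been obtained through uniform convergence [17, 1] and through stability, including under heavy tails [18]. Foster et al. [19] separated oracle complexity from sample complexity, in which the learner sees whole loss functions. Arora et al. [15] point out that the nonconvex oracle lower bounds do not settle sample complexity. All lower bounds in this paper concern sample complexity. For unseen clients, we use the two-level model of [20].

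## 3 Preliminaries

**Problem setting.** In CL, the population risk is $F(x)=\mathbb E_\xi f(x;\xi)$ for $x\in\mathbb R^d$. A learner receives $n$ independent losses $f(\cdot;\xi)$ in full. It may use randomness and unlimited computation. We write $n^*(\varepsilon,\delta)$ for the least $n$ at which some learner achieves
$$\Pr\big[\|\nabla F(\hat x)\|\le\varepsilon\big]\ge1-\delta$$
for every distribution that satisfies the stated assumptions and has a differentiable risk.

In FL, a client $i$ is drawn from a meta-distribution and has risk $F_i(x)=\mathbb E_{\xi\sim P_i}f(x;\xi)$. The target is $F=\mathbb E_iF_i$. Assumptions 1 and 2 are then imposed on $F_i$ in place of $f(\cdot;\xi)$.

**Assumption 1 (Bounded Function).** Every loss is nonnegative, and $F(x_0)\le\Delta$ at a known point $x_0$.

We write **Assumption 1′** for the stronger version in which every loss also satisfies $f(x_0;\xi)\le\Delta$.

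**Assumption 2 (Generalized Smoothness).** Every loss $f$ is differentiable and satisfies
$$\limsup_{y\to x}\frac{\|\nabla f(y)-\nabla f(x)\|}{\|y-x\|}\le\ell(\|\nabla f(x)\|)\qquad\text{for all }x,$$
where $\ell$ is positive, continuous and nondecreasing. Unless stated otherwise, $\ell(u)=L_0+L_1u^\rho$ with $L_0,L_1>0$.

For $C^2$ losses, this is a bound on the Hessian. For $\rho=1$, Grönwall's inequality shows that it agrees with the definition in [1] up to doubling $L_0$ and $L_1$.

**Assumption 3 (Heavy-tailed Local Noise, FL only).** For every client $i$ and every $x$, the local gradient is unbiased and $\mathbb E_{\xi\sim P_i}\|\nabla f(x;\xi)-\nabla F_i(x)\|^p\le\sigma^p$, with $p\in(1,2]$.

Assumption 3 concerns noise within a client. It does not restrict $\nabla F_i-\nabla F$.

**Notation.** For $\rho\le1$, let
$$G_1=(L_1\Delta)^{\frac1{2-\rho}},\qquad G=\max\{\sqrt{L_0\Delta},\,G_1\},\qquad s=\frac G\varepsilon,\qquad \Lambda=\log^3(s)\log\frac s\delta .$$
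For $\rho<1$, let $\theta=\frac{\rho}{1-\rho}$ and $q=2+\theta=\frac{2-\rho}{1-\rho}$. We assume $s\ge2$ and $\delta\le1/4$. The letter $C$ denotes an absolute constant, and subscripts show any dependence.

The substitution $f\mapsto f(x_0+\Delta x/G)/\Delta$ divides gradients by $G$. After it, and after increasing $L_0$ if necessary, we have the *normalized units*
$$x_0=0,\qquad \Delta=1,\qquad \varepsilon=1/s,\qquad \ell(u)=1+L_1u^\rho,\qquad L_1=(G_1/G)^{2-\rho}\le1. \tag{1}$$
We write $\mathcal K=\{x:F(x)\le\Delta\}$.

## 4 Tight High-probability Bounds in the Centralized Setting

We answer Q1 in Subsection 4.1 and Q2 in Subsections 4.2 to 4.4. The proofs are in Appendix B.

### 4.1 Heavy tails from generalized smoothness

**Lemma 1.** *Let Assumptions 1 and 2 hold with $\rho\le1$. Then $F$ is continuously differentiable and $\nabla F=\mathbb E\nabla f$. For $x\in\mathcal K$ and $\|y-x\|\le\Delta/(4G)$,*
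$$\mathbb E\|\nabla f(x;\xi)\|^{2-\rho}\le10\,G^{2-\rho},\qquad \|\nabla F(y)-\nabla F(x)\|\le\frac{40G^2}{\Delta}\|y-x\|.$$
*No moment of order greater than $2-\rho$ is bounded uniformly over the class.*

Standard smoothness thus gives finite variance. Intermediate exponents give exactly the range $p\in(1,2)$ studied under heavy tails. At $(L_0,L_1)$-smoothness, only a first moment remains.

### 4.2 High-probability upper bound for $\rho<1$

A gradient of size $u$ changes appreciably only over a distance of about $u/\ell(u)$. For $\rho<1$, this distance grows with $u$. The rare large gradients are expensive to sample, but they vary slowly. The next lemma quantifies this.

In normalized units, put $\mu=(2L_1)^{1+\theta}$ and
$$V(D,a)=\sup_{1/2\le r\le1/a}(2+\mu r^\theta)\min\{1,D^2/r^2\}. \tag{2}$$

**Lemma 2 (Batch size at distance $D$).** *Let Assumptions 1 and 2 hold with $\rho<1$, in normalized units. Let $x,y\in\mathcal K$, $\|x-y\|\le D$ and $0<a\le1$. If $b\ge V(D,a)/a^2$, then the average $\bar X$ of $b$ independent copies of $X=\nabla f(x;\xi)-\nabla f(y;\xi)$ satisfies $\mathbb E\|\bar X-\mathbb EX\|\le53a$. The same holds for $X=\nabla f(x;\xi)$ with $D=\infty$.*

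We now specify the method in normalized units. Let $h=\varepsilon/128$, and let $T=2^J$ be the least power of two exceeding $512/\varepsilon^2$. Put $\bar\theta=\min\{\theta,2\}$. Set $\gamma=\frac{\bar\theta-1}{2q}$ if $\theta>1$, and $\gamma=1$ otherwise. For each level $j\in\{0,\dots,J\}$, write $i=J-j$ and define
$$D_j=2^{j+1}h\ \ (j<J),\qquad D_J=\infty,\qquad a_j=\frac{\varepsilon}{5760}\Big((1-2^{-\gamma})2^{-\gamma i}+\frac1{J+1}\Big),$$
$$b_j=\Big\lceil\frac{V(D_j,a_j)}{a_j^2}\Big\rceil,\qquad k_j=\Big\lceil8\log\frac{2\cdot4^i}\delta\Big\rceil,\qquad k_j'=\Big\lceil8\log\frac{2^{i+1}(100T)^{2d}}\delta\Big\rceil .$$

A *group* at level $j$ consists of $b_j$ independent samples. If $2^ik_j\le k_j'$, the level is *fresh*, and it draws $k_j$ new groups at each call. Otherwise it is *shared*, and it reuses the same $k_j'$ groups.

For vectors $z_1,\dots,z_k$, let $\mathrm{Med}$ return the $z_l$ that is the center of the smallest ball containing more than half of them. Let $\mathrm{Est}_j(x,y)$ be $\mathrm{Med}$ applied to the group averages of $\nabla f(x;\xi)-\nabla f(y;\xi)$. Define $\mathrm{Est}_J(x)$ in the same way from $\nabla f(x;\xi)$.

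**Algorithm 1** Multiscale Normalized Descent

```
Initialize: x_0 = 0 and g_0 = Est_J(x_0).
for t = 0, 1, ..., T − 1 do
    if t ≥ 1 then
        Let 2^j be the largest power of two dividing t;
        g_t = g_{t − 2^j} + Est_j(x_t, x_{t − 2^j});
    if ‖g_t‖ ≤ 3ε/4 then return x_t;
    x_{t+1} = a nearest point of (h/(8√d))·Z^d to x_t − h·g_t/‖g_t‖;
end for
return x_T.
```

**Theorem 1.** *Let Assumptions 1 and 2 hold with $0\le\rho<1$. With probability at least $1-\delta$, Algorithm 1 returns $\hat x\in\mathcal K$ with $\|\nabla F(\hat x)\|\le\varepsilon$. The number of samples is at most*
$$N_\rho(\varepsilon,\delta)=\begin{cases}C_\rho\,(G_1/\varepsilon)^{q}\log\frac1\delta+Cs^3\Lambda, & 1/2<\rho<1,\\[2pt] C\,s^{q}\min\{d,s\}^{1-\theta}\Lambda, & 0\le\rho\le1/2.\end{cases}$$

For $\rho>1/2$, we have $q>3$, so the first term dominates. In that range the proof also applies with all levels fresh, which gives a single-pass method with two gradients per sample. For $\rho\le1/2$, the bound never exceeds $Cs^3\Lambda$.

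**Proof sketch.** Up to scaling, the path has length $1/\varepsilon$. A difference at distance $D$ must therefore be estimated about $1/(\varepsilon D)$ times. For $\theta\le2$ and $D\ge1$, Lemma 2 charges about $D^\theta/\varepsilon^2$ samples each time. The longest distance dominates the total exactly when $\theta>1$, that is, when $\rho>1/2$. An induction keeps all iterates in $\mathcal K$, where Lemma 2 applies.

### 4.3 A matching lower bound

The following bound holds for every growth law. Let $\Phi(u)=\int_0^u dv/\ell(v)$.

**Theorem 2.** *Let $\ell$ be as in Assumption 2, and let $0<L_0\le\ell(0)$. Suppose that $\alpha>\varepsilon$, $K\ge4\alpha$ and*
$$\Phi(K)\le\frac\Delta\alpha-\frac{\alpha}{2L_0}.$$
*Then, under Assumptions 1′ and 2 and in every dimension,*
$$n^*(\varepsilon,\delta)\ge\frac K{4\alpha}\log\frac1{2\delta}.$$
*The hard losses are convex, depend on one coordinate, and have initial gradients of norm at most $\alpha$.*

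**Corollary 1.** *Let Assumption 2 and either Assumption 1 or 1′ hold. Let $\varepsilon$ be below a threshold that depends only on $\rho,L_0,L_1,\Delta$. For $0\le\rho<1$, we have $n^*\ge c_\rho(G_1/\varepsilon)^q\log\frac1\delta$ with $c_\rho>0$. For $1/2<\rho<1$ and every $d$,*
$$n^*(\varepsilon,\delta)=\Theta\Big((L_1\Delta)^{\frac1{1-\rho}}\;\varepsilon^{-\frac{2-\rho}{1-\rho}}\;\log\frac1\delta\Big),$$
*with constants depending only on $\rho$.*

The exponent $q$ equals $p/(p-1)$ at $p=2-\rho$. This is the exponent for estimating a single mean with the tails in Lemma 1. Inserting the same $p$ into the rate of clipped SGD would give $q+2$.

### 4.4 Generalization under $(L_0,L_1)$-smoothness and faster growth

**Theorem 3.** *Let Assumptions 1′ and 2 hold.*

*(i) If $\rho=1$, then for all sufficiently small $\varepsilon$ and every $d$,*
$$e^{L_1\Delta/\varepsilon}\log\frac1{2\delta}\le n^*(\varepsilon,\delta)\le Cs^7e^{L_1\Delta/\varepsilon}\log\frac s\delta .$$
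*Hence, at fixed $\delta$, the best accuracy from $n$ samples is $(1+o(1))L_1\Delta/\log n$.*

*(ii) Let $\ell$ be arbitrary, and assume also that $\|\nabla f(x_0;\xi)\|\le B$ for a fixed $B>0$. If $\int_0^\infty du/\ell(u)=\infty$, then $n^*(\varepsilon,\delta)$ is always finite. Otherwise it is infinite for all sufficiently small $\varepsilon$. The second case includes every $\rho>1$.*

Table 1: Samples needed for $\|\nabla F\|\le\varepsil on$, showing the dependence on $\varepsilon$ and $d$ and hiding logarithms. The last two rows use Assumption 1′.

| Source | Smoothness | Noise assumption | Upper bound | Lower bound for all learners |
|---|---|---|---|---|
| [3] | standard, of $F$ | $p$-th moment | $\varepsilon^{-\frac{3p-2}{p-1}}$ | — |
| [5] | $\rho\le1$, in mean square | second moment | $\varepsilon^{-3}$ | — |
| [9] | $\rho=0$ | none | $\varepsilon^{-4}$ | — |
| Th. 1, Cor. 1 | $0\le\rho\le1/2$ | none | $\varepsilon^{-q}\min\{d,1/\varepsilon\}^{1-\theta}$ | $\varepsilon^{-q}$ |
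| Th. 1, Cor. 1 | $1/2<\rho<1$ | none | $\varepsilon^{-q}$ | $\varepsilon^{-q}$ |
| Th. 3 | $\rho=1$ | none | $\varepsilon^{-7}e^{L_1\Delta/\varepsilon}$ | $e^{L_1\Delta/\varepsilon}$ |
| Th. 3 | $\rho>1$ | none | — | $\infty$ |

The exponential cost comes from a small part of the population. It disappears if that part may be down-weighted, which we do by softly clipping the loss.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\rho=1$, and let $\eta\in(0,1]$. Put $w(x;\xi)=(1+\eta f(x;\xi)/\Delta)^{-1}$. There is a learner that uses at most $C\eta^{-1}s^2\min\{d,s\}\Lambda$ samples and, with probability at least $1-\delta$, returns $\hat x$ satisfying*
$$\mathbb E_\xi\, w(\hat x;\xi)\ge1-\eta,\qquad \big\|\mathbb E_\xi[w(\hat x;\xi)\nabla f(\hat x;\xi)]\big\|\le\varepsilon .$$

## 5 Generalization to Unseen Clients in the Federated Setting

To answer Q3, we let clients play the role of samples and add local noise.

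### 5.1 Federated multiscale descent

**Algorithm 2.** The server runs Algorithm 1 with three changes.

- A group at level $j$ consists of $b_j$ independent clients.
- Each of these clients draws $K_j=\max\{1,\lceil(\sigma/a_j)^{\frac p{p-1}}/b_j\rceil\}$ local samples, with $\sigma$ in normalized units. Clients at a shared level keep their samples.
- At a call $\mathrm{Est}_j(x,y)$, each client sends its local average of $\nabla f(x;\xi)-\nabla f(y;\xi)$. At level $J$, it sends its local average of $\nabla f(x_0;\xi)$.

Each call takes one communication round, and the server needs only the sum within each group.

### 5.2 Generalization bound for unseen clients

**Theorem 5.** *Let the client risks satisfy Assumptions 1 and 2 with $0\le\rho<1$, and let Assumption 3 hold. With probability at least $1-\delta$, Algorithm 2 returns $\hat x$ with $\|\nabla F(\hat x)\|\le\varepsilon$. It uses at most $1024s^2$ rounds and $m\le N_\rho(\varepsilon,\delta)$ clients. The number of distinct local samples is at most*
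$$m+C_p\min\{s^2,\,d\log s\}\Big(\frac{\sigma\log s}{\varepsilon}\Big)^{\frac p{p-1}}\log\frac s\delta .$$

The proof is in Appendix C.

### 5.3 The gap between optimization and generalization

When each $P_i$ is a point mass, FL is exactly CL. Theorem 2 therefore bounds the number of clients from below, regardless of local data, local computation or communication. In particular, the number of clients in Theorem 5 is optimal up to constants for $1/2<\rho<1$ and small $\varepsilon$.

For $(L_0,L_1)$-smooth clients satisfying Assumption 1′, the two goals separate exponentially.

- **Optimization is polynomial.** Lemma 1 applies to the uniform distribution on the participating clients. Descent with their exact gradients finds an $\varepsilon$-stationary point of their average in $O(s^2)$ rounds.
- **Generalization is exponential.** Reaching the same accuracy for $F$ can require $e^{L_1\Delta/\varepsilon}$ clients.

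Consequently, the polynomial rate in [1, Theorem 4] cannot hold with constants that depend only on the parameters in its assumptions.

## 6 Conclusions and Future Work

For nonnegative losses, the growth law of the curvature determines both the tail index of the gradient and the number of samples needed to generalize. That number is polynomial for $\rho<1$, exponential at $(L_0,L_1)$-smoothness, and infinite for $\rho>1$. We have not determined the dependence on $d$ for $\rho<1/2$, the polynomial factor in Theorem 3(i), or whether Theorem 4 is optimal.

# Appendix

Section A collects standard tools. Sections B and C prove the centralized and federated results.

## A Useful lemmas

Parts (a) and (b) of the first lemma follow [6].

**Lemma 3.** *Let $f\ge0$ satisfy Assumption 2, and let $u>0$.*

*(a) If $\|\nabla f(x)\|\le u$ and $\|y-x\|\le u/\ell(2u)$, then $\|\nabla f(y)-\nabla f(x)\|\le\ell(2u)\|y-x\|$.*

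*(b) For every $x$, $\|\nabla f(x)\|^2\le2\,\ell(2\|\nabla f(x)\|)\,f(x)$.*

*(c) If $\|\nabla f(x)\|\le u$ and $\|\nabla f(y)\|\le u$, then $\|\nabla f(y)-\nabla f(x)\|\le2\min\{u,\ell(2u)\|y-x\|\}$.*

*Proof.* (a) For a unit vector $e$, the function $\varphi(t)=\|\nabla f(x+te)-\nabla f(x)\|$ is continuous. Its upper Dini derivative is at most $\ell(u+\varphi(t))$. Hence $\varphi(t)\le\ell(2u)t$ until $\varphi$ first reaches $u$, which cannot happen before $t=u/\ell(2u)$.

(b) Take $u=\|\nabla f(x)\|>0$ and $y=x-\nabla f(x)/\ell(2u)$. By (a), $0\le f(y)\le f(x)-u^2/(2\ell(2u))$.

(c) If $\|y-x\|\le u/\ell(2u)$, use (a). Otherwise the difference is at most $2u\le2\ell(2u)\|y-x\|$. ∎

**Lemma 4.** *(a) Let $Z_1,\dots,Z_N$ be independent centered random vectors with $\mathbb E\|Z_l\|^p\le\sigma^p$, where $p\in(1,2]$. Then $\mathbb E\|\frac1N\sum_lZ_l\|\le3\sigma N^{-\frac{p-1}p}$.*

*(b) Let $z_1,\dots,z_k$ be independent with $\mathbb E\|z_l-z\|\le\beta$ for a fixed vector $z$. Then $\|\mathrm{Med}(z_1,\dots,z_k)-z\|\le12\beta$ with probability at least $1-e^{-k/8}$.*

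*Proof.* (a) Split each $Z_l$ according to whether its norm exceeds $\tau=\sigma N^{1/p}$, and center both parts. This gives
$$\mathbb E\Big\|\sum_lZ_l\Big\|\le\sqrt{N\sigma^p\tau^{2-p}}+2N\sigma^p\tau^{1-p}=3\sigma N^{1/p}.$$

(b) By the inequalities of Markov and Hoeffding, more than half of the points lie within $4\beta$ of $z$ with probability at least $1-e^{-k/8}$. On that event, the selected ball has radius at most $8\beta$ and contains one of these points. ∎

**Lemma 5 (Minibatch descent).** *Let Assumption 1 hold. Let $0<\kappa\le1/8$, $\bar L>0$, $R=\frac{\Delta}{(1-3\kappa)\varepsilon}$ and $h=2\kappa\varepsilon/\bar L$. Suppose that each $x\in\mathcal K$ with $\|x-x_0\|\le R$ satisfies:*

- *$\nabla F(x)=\mathbb E\nabla f(x;\xi)$ and $\mathbb E\|\nabla f(x;\xi)\|^2\le v$;*
- *$\|\nabla F(y)-\nabla F(x)\|\le\bar L\|y-x\|$ whenever $\|y-x\|\le h$.*

*Put $T'=\lfloor R/h\rfloor+1$. Then $T'\lceil144v/(\kappa\varepsilon)^2\rceil\lceil8\log(T'/\delta)\rceil$ samples suffice to find an $\varepsilon$-stationary point with probability at least $1-\delta$.*

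*Proof.* At each iterate, Lemma 4(b) with fresh samples gives an estimate $g$ with $\|g-\nabla F\|\le\kappa\varepsilon$, except with probability $\delta/T'$. Stop if $\|g\|\le(1-\kappa)\varepsilon$. Otherwise move by $-hg/\|g\|$. This decreases $F$ by at least
$$h(1-2\kappa)\varepsilon-\bar Lh^2/2=h(1-3\kappa)\varepsilon .$$
Since $F\ge0$, the total path length is at most $R$. The hypotheses therefore hold at every iterate, and the method stops within $T'$ estimates. ∎

## B Centralized Setting

Sections B.1 to B.3 use the normalized units (1). For $\rho\le1$, we have $\ell(2u)\le2\ell(u)$. For $u\ge1$, we also have $\ell(u)\le2u^\rho\le2u$.

### B.1 Proof of Lemma 1

Define the random variables
$$U(x)=\max\{1,\|\nabla f(x;\xi)\|\},\qquad W(x)=\frac{U(x)^2}{\ell(U(x))}.$$
Lemma 3(b) and the bounds on $\ell$ give
$$W(x)\le1+4f(x;\xi),\qquad U\le U^{2-\rho}\le2W,\qquad \ell(U)\le4W. \tag{3}$$
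For $x\in\mathcal K$, it follows that $\mathbb EW(x)\le5$. This proves the moment bound.

Since $U/\ell(2U)\ge1/4$, Lemma 3(a) gives
$$\|\nabla f(y;\xi)-\nabla f(x;\xi)\|\le8W(x)\|y-x\|\qquad\text{for }\|y-x\|\le1/4. \tag{4}$$
If $F(x)<\infty$, the gradients on this ball have an integrable bound. Thus $F$ is finite on the ball and is $C^1$ in its interior, with $\nabla F=\mathbb E\nabla f$. Chaining balls extends this to $\mathbb R^d$. Taking expectations in (4) gives the constant $40$.

For the last claim, return to the original units. Consider the loss $f_1$ of Section B.4, translated so that its slope first reaches $K$ at $x_0$. Its value there is
$$\int_0^K\frac{v\,dv}{\ell(v)}\le\frac{K^{2-\rho}}{L_1}.$$
For large $K$, give this loss probability $L_1\Delta K^{\rho-2}$, and use the zero loss otherwise. Assumptions 1 and 2 hold. Every gradient moment of order greater than $2-\rho$ tends to infinity with $K$. ∎

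### B.2 Proof of Lemma 2

Let $U=\max\{U(x),U(y)\}$, $r=U/\ell(U)\ge1/2$ and $W=Ur$. Then $W\le W(x)+W(y)$, so $\mathbb EW\le10$. By Lemma 3(c),
$$\|X\|\le2U,\qquad \|X\|\le4U\min\{1,D/r\}. \tag{5}$$
Both bounds also hold for $X=\nabla f(x;\xi)$, with $U=U(x)$ and $D=\infty$.

We next express the curvature in terms of $r$. If $L_1U^\rho\le1$, then $\ell(U)\le2$. Otherwise $\ell(U)\le2L_1U^\rho$. In that case $r\ge U^{1-\rho}/(2L_1)$, so $U^\rho\le(2L_1r)^\theta$. In both cases,
$$\ell(U)\le2+\mu r^\theta. \tag{6}$$

Write $X=X'+X''$ with $X'=X\mathbf 1\{r\le1/a\}$. Since $U^2=W\ell(U)$, equations (2), (5) and (6) give
$$\mathbb E\|X'\|^2\le16\,V(D,a)\,\mathbb EW\le160\,V(D,a).$$
On the event $r>1/a$, we have $\|X\|\le2W/r\le2aW$. Hence $\mathbb E\|X''\|\le20a$. Therefore
$$\mathbb E\|\bar X-\mathbb EX\|\le\sqrt{160\,V(D,a)/b}+40a\le53a .$$
∎

### B.3 Proof of Theorem 1

**Accuracy of the estimates.** Call a request at level $j$ *admissible* if its points lie in $\mathcal K$ and are at most $D_j$ apart. Fix an admissible request. By Lemma 2, each group average has expected error at most $60a_j$; the slack is used in Section C. By Lemma 4(b), the estimate from $k$ groups has error at most $720a_j$, except with probability $e^{-k/8}$.

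Level $j$ is called at most $2^i$ times, where $i=J-j$. There are two cases.

- Suppose the level is fresh. Conditioning on the past shows that it fails on some admissible request with probability at most $2^ie^{-k_j/8}\le\delta2^{-i-1}$.
- Suppose the level is shared. Rounding moves a point by at most $h/16$, so every iterate is a lattice point within $2Th$ of the origin. The lattice cubes around such points are disjoint and lie in the ball of radius $3Th$. That ball has volume at most $(3Th\sqrt{2\pi e/d})^d$, so there are at most $(100T)^d$ such points. A union bound over all admissible pairs again gives $\delta2^{-i-1}$.

Thus, with probability at least $1-\delta$, every admissible request is answered to within $720a_j$. We work on this event.

**Induction.** Suppose $x_0,\dots,x_t\in\mathcal K$, with $t<T$. The vector $g_t$ is the sum of $g_0$ and one estimate for each nonzero binary digit of $t$. These estimates come from distinct levels, and the differences they estimate telescope. Each step has length at most $17h/16$, so all these requests are admissible. Hence
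$$\|g_t-\nabla F(x_t)\|\le720\sum_{j=0}^Ja_j\le\varepsilon/4 .$$

If the algorithm stops at $x_t$, then $\|\nabla F(x_t)\|\le\varepsilon$. Otherwise $\|g_t\|>3\varepsilon/4$, and so
$$\langle\nabla F(x_t),g_t/\|g_t\|\rangle\ge\tfrac23\|g_t\|,\qquad\|\nabla F(x_t)\|\le\tfrac43\|g_t\|.$$
Lemma 1 then gives
$$F(x_{t+1})-F(x_t)\le-\Big(\frac23-\frac1{12}\Big)h\|g_t\|+20\Big(\frac{17h}{16}\Big)^2\le-\frac7{16}h\varepsilon+\frac3{16}h\varepsilon=-\frac{\varepsilon^2}{512}.$$
So $x_{t+1}\in\mathcal K$. Since $F\ge0$ and $T>512/\varepsilon^2$, the algorithm stops at some $t<T$.

**Sample count.** Level $j$ uses at most $M_j=\min\{2^ik_j,k_j'\}$ groups, so the total is at most $\sum_jM_jb_j$. The definitions give
$$T\le1024s^2,\qquad M_j\le C\min\{2^i,d\}\log\frac s\delta,\qquad a_j^{-1}\le\min\{Cs\log s,\;C_\rho s2^{\gamma i}\}. \tag{7}$$
For $j<J$, we also have $2^iD_j\le16s$.

*Case $\theta>1$.* Since $\min\{1,D^2/r^2\}\le(D/r)^{\bar\theta}$,
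$$V(D,a)\le2\min\{1,4D^2\}+\mu D^{\bar\theta}a^{\bar\theta-\theta}.$$
At level $J$, we use $V(\infty,a)=2+\mu a^{-\theta}$ instead. Our choice of $\gamma$ satisfies $\bar\theta-\gamma q=(\bar\theta+1)/2$. Hence, for every level,
$$b_j\le1+Cs^2\log^2(s)\min\{1,4D_j^2\}+C_\rho\,\mu s^q\,2^{-i(\bar\theta+1)/2}.$$

We have $2^i\min\{1,4D_j^2\}\le32s$. The first two terms therefore contribute at most $Cs^3\Lambda$ in total.

For the third term, use $M_j\le C2^i(i+\log\frac1\delta)$. Since $\bar\theta>1$, the resulting series converges, and it contributes at most $C_\rho\mu s^q\log\frac1\delta$. By (1) and the identity $(2-\rho)(1+\theta)=q$, the quantity $\mu s^q$ equals $2^{1+\theta}(G_1/\varepsilon)^q$ in the original units.

*Case $\theta\le1$.* Here $\mu\le4$. Considering $D\le1$ and $D\ge1$ separately in (2) gives $V(D,a)\le24\min\{D^2,D^\theta\}$. Moreover,
$$\min\{D^2,D^\theta\}\min\{s/D,d\}\le\min\{s,\,s^\theta d^{1-\theta}\}=s^\theta\min\{d,s\}^{1-\theta},$$
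where we used $\min\{s/D,d\}\le(s/D)^\theta d^{1-\theta}$. By (7), the levels $j<J$ together use at most $Cs^q\min\{d,s\}^{1-\theta}\Lambda$ samples. Since $a_J\ge\varepsilon/11520$, level $J$ uses at most $Cs^q\log\frac1\delta$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Take $x_0=0$, and let all losses depend on a single coordinate $x$. Put $R=\Delta/\alpha-\alpha/(2L_0)$. Define two convex losses.

- The *common* loss $f_0$ has slope $-\alpha$ for $x\le R$. Its slope increases linearly to $0$ on $[R,R+\alpha/L_0]$, and the loss is zero afterwards. Thus $f_0(0)=\alpha R+\alpha^2/(2L_0)=\Delta$.
- The *rare* loss $f_1$ is zero for $x\le0$. Its slope is $\Phi^{-1}(x)$ on $[0,\Phi(K)]$ and $K$ afterwards.

The derivative $f_0'$ is $L_0$-Lipschitz, and $f_1''=\ell(f_1')$ on $(0,\Phi(K))$. So both losses satisfy Assumptions 1′ and 2.

Let $P_0$ be the point mass at $f_0$. Let $P_1$ give $f_1$ with probability $\nu=2\alpha/K\le1/2$, and $f_0$ otherwise.

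Under $P_0$, every $\varepsilon$-stationary point has $x>R$. Under $P_1$, every $x>R\ge\Phi(K)$ satisfies
$$F'(x)\ge-\alpha+\nu K=\alpha>\varepsilon .$$

A learner that succeeds under $P_0$ must output $x>R$ with probability at least $1/2$ when it sees $n$ copies of $f_0$. Under $P_1$, it sees that sample with probability $(1-\nu)^n\ge e^{-2\nu n}$. Hence $\delta\ge\frac12e^{-2\nu n}$, which is the claimed bound. ∎

**Proof of Corollary 1.** Take $\alpha=2\varepsilon$. If $\varepsilon\le\sqrt{L_0\Delta}/2$, then $R\ge\Delta/(4\varepsilon)$. Since $\Phi(K)\le K^{1-\rho}/((1-\rho)L_1)$, we may take
$$K=\Big(\frac{(1-\rho)L_1\Delta}{4\varepsilon}\Big)^{\frac1{1-\rho}},$$
which exceeds $8\varepsilon$ for small $\varepsilon$. Theorem 2 gives the lower bound, because $\log\frac1{2\delta}\ge\frac12\log\frac1\delta$. For $\rho>1/2$, Theorem 1 gives the upper bound, because $q>3$ and $\Lambda\le C\log^4(s)\log\frac1\delta$. ∎

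### B.5 Proof of Theorem 3

**Lower bound in (i).** Here $\Phi^{-1}(x)=\frac{L_0}{L_1}(e^{L_1x}-1)$. Take $\alpha=\varepsilon(1+\varepsilon/G)\le2\varepsilon$, and let $R$ be as in Section B.4. Assume $\varepsilon\le\min\{L_0/(96L_1),\,L_1\Delta/3\}$. Since $L_1\Delta\le G$,
$$L_1R\ge\frac{L_1\Delta}{\varepsilon}-\frac{L_1\Delta}G-\frac{L_1\varepsilon}{L_0}\ge\frac{L_1\Delta}\varepsilon-2 .$$
Therefore
$$K:=\Phi^{-1}(R)\ge\frac{L_0}{12L_1}e^{L_1\Delta/\varepsilon}\ge4\alpha\, e^{L_1\Delta/\varepsilon}.$$
Theorem 2 gives the claim.

**Upper bound in (i).** Use normalized units, in which the exponent $L_1\Delta/\varepsilon$ becomes $L_1/\varepsilon$. By (3) and Assumption 1′, $\|\nabla f(0;\xi)\|\le10$. Grönwall's inequality along rays gives
$$\ell(\|\nabla f(x;\xi)\|)\le11e^{L_1\|x\|}.$$
By Lemma 3(b), it follows that $\mathbb E\|\nabla f(x;\xi)\|^2\le44e^{L_1\|x\|}$ on $\mathcal K$.

Apply Lemma 5 with $\kappa=\varepsilon/8$ and $\bar L=40$. Then $h=\varepsilon^2/160$, so Lemma 1 supplies the smoothness hypothesis. Also $R\le1/\varepsilon+1$, so we may take $v=44e\cdot e^{L_1/\varepsilon}$. Since $T'\le Cs^3$, the total is at most $Cs^7e^{L_1/\varepsilon}\log\frac s\delta$.

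Together, the two bounds give $\log n^*=L_1\Delta/\varepsilon+O(\log s)$ at fixed $\delta$. Inverting this gives the stated accuracy.

**Part (ii).** Suppose first that $\Phi(\infty)=\infty$. Along any ray, $\Phi(\|\nabla f\|)$ has upper Dini derivative at most $1$. Take $\kappa=1/8$ and $R$ as in Lemma 5. On the ball of radius $R+1$ around $x_0$, all gradients then have norm at most
$$\Gamma=\Phi^{-1}(\Phi(B)+R+1),$$
and they are $\ell(\Gamma)$-Lipschitz there. Lemma 5 applies with $v=\Gamma^2$ and $\bar L=\max\{\ell(\Gamma),\varepsilon\}$.

Now suppose that $\Phi(\infty)<\infty$. Take $\alpha=2\varepsilon$ small enough that $\alpha\le B$ and $\Delta/\alpha-\alpha/(2\ell(0))\ge\Phi(\infty)$. Theorem 2 then applies with arbitrarily large $K$, so $n^*=\infty$. ∎

### B.6 Proof of Theorem 4

Use normalized units and put $\lambda=1/\eta\ge1$. Define the clipped loss
$$\tilde f=\lambda\log(1+f/\lambda).$$
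Then $0\le\tilde f\le f$ and $\nabla\tilde f=w\nabla f$. By (3), $\|\nabla f\|\le8(1+f)$, so $\|\nabla\tilde f\|\le8\lambda$.

Since $\nabla w=-w^2\nabla f/\lambda$, the local Lipschitz constant of $\nabla\tilde f$ is at most
$$w(1+\|\nabla f\|)+\|\nabla\tilde f\|^2/\lambda\le1+9\|\nabla\tilde f\|.$$
Thus $\tilde f$ satisfies Assumptions 1 and 2 with $\rho=1$ and $G=9$. After normalizing once more, it has $U\le\lambda$ and $\ell(U)\le2\lambda$.

For this loss, (5) and $r\ge1/2$ give
$$\mathbb E\|X\|^2\le160\,\tilde V(D),\qquad\text{where }\tilde V(D)=2\lambda\min\{1,4D^2\}.$$
The conclusion of Lemma 2 therefore holds with $\tilde V$ in place of $V$.

Run Algorithm 1 on $\tilde f$, using $\tilde V$ and $\gamma=1$. The argument of Section B.3 applies unchanged. Its sample count is that of the case $\theta=0$, multiplied by at most $C\lambda$.

In the units (1), the output satisfies $\|\mathbb E[w\nabla f]\|\le\varepsilon$ and $\mathbb E\tilde f\le1$. Finally, $1-w\le\log(1+f/\lambda)=\eta\tilde f$, so $\mathbb Ew\ge1-\eta$. ∎

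## C Federated Setting

**Proof of Theorem 5.** Use normalized units, and fix an admissible request $(x,y)$ at level $j$. The error of a group average has three parts.

The first part is the error of the average of $\nabla F_i(x)-\nabla F_i(y)$ over the $b_j$ clients. By Lemma 2, its expected norm is at most $53a_j$.

The other two parts are the averaged local noise at $x$ and at $y$. Conditionally on the clients, each is an average of $b_jK_j\ge(\sigma/a_j)^{p/(p-1)}$ independent centered vectors. By Lemma 4(a), each has expected norm at most $3a_j$. At level $J$, only one such part occurs.

The expected error is therefore at most $59a_j\le60a_j$. Distinct groups are independent, so the accuracy and induction arguments of Section B.3 apply unchanged. The number of clients is the sample count from that section, and the number of rounds is at most $T\le1024s^2$.

The number of distinct local samples is at most
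$$m+\sum_{j=0}^JM_j(\sigma/a_j)^{\frac p{p-1}}.$$
By (7), we have $\sigma/a_j\le C\sigma\log(s)/\varepsilon$ and $\sum_jM_j\le C\min\{s^2,d\log s\}\log\frac s\delta$. The ratio $\sigma/\varepsilon$ is unchanged by normalization, which gives the stated bound. ∎
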